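# The Loss Function Decides Whether Gradient Descent Learns Quadratic Networks on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Lee showed that a wide network with quadratic activation and weight decay has a benign landscape for every smooth convex loss, and that its minimizers generalize on Gaussian inputs. We ask whether plain gradient descent achieves this in polynomial time. The answer depends on the loss.

For the logistic loss, and for every matching loss with a bounded Lipschitz link, gradient descent reaches excess risk $\varepsilon$ with $\tilde O(d/\varepsilon^2)$ samples and $\tilde O(1/\varepsilon^2)$ steps at fixed weight decay. The dependence of the labels on the inputs is arbitrary. From a small initialization, a polynomial guarantee holds at every width.

For the Huber loss, on the same Gaussian inputs, there is a six-neuron teacher with symmetric label noise on which gradient descent and SGD with small steps need $d^{\Omega(d)}$ iterations to reach inverse polynomial excess risk. This holds at every width $k\ge d$.

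## 1 Introduction

Neural networks are often trained by gradient descent with weight decay and nothing else. For shallow networks with quadratic activation, Du and Lee (2018) proved two facts that seem to explain why this works.

- **Optimization.** If the width $k$ is at least the input dimension $d$, all local minima are global and all saddles are strict, for every smooth convex loss. After a small random perturbation, $k(k+1)/2>n$ is also enough.
- **Generalization.** For Gaussian inputs and a Lipschitz loss, networks of bounded norm generalize at rate about $\sqrt{d/n}$. The labels need not come from a network.

Neither fact bounds the training time. Strict saddles give polynomial time for algorithms that inject noise (Jin et al., 2017), but only asymptotic convergence for gradient descent itself (Lee et al., 2016). This paper studies the training time in the setting where both facts hold.

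The network is
$$f(x,W)=\sum_{j=1}^k\langle w_j,x\rangle^2=x^\top Mx,\qquad M=W^\top W,\quad W\in\mathbb R^{k\times d}.$$
We have $n$ i.i.d. samples $(x_i,y_i)$ with $x_i\sim N(0,I_d)$. Write $\ell'$ for the derivative of the loss in its first argument. Gradient descent with weight decay $\lambda$ is
$$W_{t+1}=W_t\big(I-\eta\hat G(M_t)\big),\qquad \hat G(M)=\frac1n\sum_{i=1}^n\ell'(x_i^\top Mx_i,y_i)\,x_ix_i^\top+\lambda I.\tag{1}$$
We measure success by the regularized population risk
$$L(W)=\mathbb E\,\ell(f(x,W),y)+\lambda\|W\|_F^2 .$$

### 1.1 Main Contributions

**Matching Losses Make Gradient Descent Fast.** Suppose $\ell'(z,y)=\psi'(z)-y$, as for the logistic loss. For $k\ge d$, iteration (1) attains the $\sqrt{d/n}$ rate, up to logarithms, for every label distribution. At fixed accuracy, the number of steps is polylogarithmic in $d$. From a small random initialization, it competes with the best network of its own width, for every $k\ge1$.

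The proof splits each step into two factors. The model multiplies $W$ on the left, and the labels multiply it on the right by an almost constant matrix. Horn's inequality for singular values then gives a regret bound. No eigenvalue gap is needed.

**Huber Losses Make Gradient Descent Slow.** Keep the inputs and the initialization of the wide case, and use the Huber loss. There is now a well-specified regression problem with polynomially bounded parameters on which (1) fails for $d^{d/4}$ steps. More neurons, more samples and SGD noise do not help.

In summary:

> *On Gaussian inputs, convexity of the loss makes the landscape benign, but the training time depends on how the labels enter the loss.*

### 1.2 Organization

Section 2 fixes notation and defines the two classes of losses. Sections 3 and 4 state the upper and lower bounds. Section 5 contains the proofs, and Section 6 lists what remains open.

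### 1.3 Related Works

The landscape of quadratic networks was studied by Soltanolkotabi et al. (2019), Du and Lee (2018) and McRae (2025). Erba et al. (2025) computed the asymptotic risk of the minimizer.

The closest guarantees for the dynamics assume least squares and labels from a teacher. Chen et al. (2019) treat one neuron. Li et al. (2018) and Stöger and Soltanolkotabi (2021) treat small initialization under isometry conditions. We borrow from the latter the idea that the early phase is a power method. For Gaussian inputs and least squares, the population flow is essentially a Riccati equation, which Martin et al. (2024) and Ben Arous et al. (2025) exploit. Martin et al. (2026) study the empirical flow in a high-dimensional limit. Our upper bounds need neither a teacher nor a solvable flow.

For commuting measurements, the flow reduces to mirror descent (Gunasekar et al., 2017). This reduction fails in general (Berthier and Pillaud-Vivien, 2026). Our argument gives a bound of mirror descent type although the matrices do not commute.

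Du et al. (2017) built a strict saddle function on which gradient descent takes exponential time. The idea of geometrically growing escape times is theirs. Their function is a spline construction, and they expected a similar result for SGD. Li et al. (2021) described how factorized gradient flow adds one rank at a time. Xiong et al. (2024) showed that over-parametrization can turn linear convergence into a polynomial rate. Furman et al. (2026) showed that benign landscapes can coexist with hardness, which they attribute to degenerate saddles. Our example has Gaussian inputs, strict saddles and a tractable convex reformulation.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. Constants in $O(\cdot)$ are absolute.

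Throughout, $\ell\ge0$ is convex in its first argument, $\ell'$ is $1$-Lipschitz in that argument, and $|\ell'|\le2$. For $0<\lambda\le1$, put
$$R=\big(\mathbb E\,\ell(0,y)+4\big)/\lambda .$$
We assume $R<\infty$. Every minimizer of $L$ has $\|W\|_F^2\le R$. Let $G(M)=\mathbb E\,\hat G(M)$.

**Definition 2.1 (Matching loss; Auer et al., 1995).** A loss is *matching* if $\ell'(z,y)=\psi'(z)-y$ for a convex $\psi$. We require $|\psi'|\le1$ and $|y|\le1$.

The main example is the logistic loss with a fixed threshold $z_0$, namely $\log(1+e^{z-z_0})-y(z-z_0)$ for $y\in\{0,1\}$.

**Definition 2.2 (Huber loss).** A *Huber loss* is $\ell(z,y)=\phi(z-y)$, where $\phi$ is even and convex, $\phi(0)=0$, and $\phi'(z)=1$ for $z\ge2$.

This includes the usual Huber loss and its $C^2$ smoothings.

**Lemma 2.1.** Let $n\ge\max\{d,2\}$ and $R'\ge1$. With probability at least $0.99$,
$$\sup_{M\succeq0,\ \operatorname{tr}M\le R'}\|\hat G(M)-G(M)\|=O\big(R'\sqrt{d/n}\,\log n\big).$$

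## 3 Matching Losses Make Gradient Descent Fast

In this section the law of $y$ given $x$ is arbitrary, $0<\varepsilon\le1$, and $\min L$ is taken over networks of width $k$. We begin with wide networks.

**Theorem 3.1.** Let $\ell$ be a matching loss and $k\ge d$. Suppose $\|W_0\|_F\le1$ and $\sigma_d(W_0)\ge\sigma>0$. There are
$$n_0=\tilde O(dR^4/\varepsilon^2),\qquad \eta=\tilde\Theta(\varepsilon/R),\qquad N=\tilde O(R^2/\varepsilon^2)$$
such that, for $n\ge n_0$, iteration (1) satisfies $L(W_N)\le\min L+\varepsilon$ with probability at least $0.9$. The hidden factors are polylogarithmic in $dR/(\varepsilon\sigma)$.

Thus gradient descent reaches excess risk $\tilde O(R^2\sqrt{d/n})$. Up to logarithms and one factor of $R$, this is the generalization bound of Du and Lee, now attained by the algorithm. With $\lambda=\varepsilon/R_0$, the test loss is within $2\varepsilon$ of that of every network with $\|W\|_F^2\le R_0$.

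A small initialization removes the need for over-parametrization.

**Theorem 3.2.** Let $\ell$ be a matching loss and $k\ge1$. Let $W_0$ have i.i.d. $N(0,\alpha^2)$ entries. There are a step size $\eta$ and parameters
$$\log(1/\alpha)=\tilde O(R/\varepsilon),\qquad n_0=\tilde O(dR^5/\varepsilon^3),\qquad N=\tilde O\big((R/\varepsilon)^{7/2}\big)$$
such that, for $n\ge n_0$, we have $L(W_N)\le\min L+\varepsilon$ with probability at least $0.9$. The hidden factors are polylogarithmic in $dkR/\varepsilon$.

## 4 Huber Losses Make Gradient Descent Slow

By SGD we mean (1) with the average replaced by one uniformly drawn training sample at each step.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $\ell$ be a Huber loss, $d\ge C$ and $0<\varepsilon\le1/d$. There is a model
$$x\sim N(0,I_d),\qquad y=f(x,W^\circ)+\text{noise},$$
where $W^\circ$ has six neurons, the noise is symmetric given $x$, and both $\|W^\circ\|_F$ and $|\text{noise}|$ are at most $\varepsilon^{-C}$.

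Take any $k\ge d$, any $W_0$ with singular values in $[\varepsilon,1]$, any $n\ge\varepsilon^{-C}$, and any $0\le\lambda\le\varepsilon^C$ and $0<\eta\le\varepsilon^C$. With probability at least $0.9$, gradient descent satisfies
$$L(W_t)\ge L(W^\circ)+\varepsilon^C\qquad\text{for all }t\le\varepsilon^{-d/4}.$$
The same holds for SGD.

For example, take $\varepsilon=1/d$, $\lambda=d^{-C}$, $k\ge2d$, and i.i.d. $N(0,1/(2kd))$ initial weights. With high probability, every hypothesis of Theorem 3.1 holds with $R=\operatorname{poly}(d)$, except that the loss is not matching. If $\phi$ is $C^2$, the landscape and generalization theorems of Du and Lee both apply. Nevertheless, training takes $d^{d/4}$ steps. The proof also tolerates adding their perturbation matrix to $\hat G$, provided its norm is at most $\varepsilon^C$.

The two classes differ because the curvature of a Huber loss depends on the label. The noise can therefore reweight the inputs. We choose the weights so that the singular values of $W$ must switch on one at a time. While one grows slowly, those further back in the queue shrink quickly. The elapsed time is then multiplied by about $1/\varepsilon$ every three stages.

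## 5 Proofs

### 5.1 Proof of Lemma 2.1

Let $b=4\log n$. For a unit vector $u$, split $(u^\top x)^2$ into $\min\{(u^\top x)^2,b\}$ and a nonnegative remainder.

The map $(z,t)\mapsto\ell'(z,y)\min\{t^2,b\}$ is $O(b)$-Lipschitz. Apply symmetrization with random signs $\epsilon_i$ and the vector contraction inequality (Maurer, 2016). The expected uniform deviation of the first part is at most
$$O(b/n)\Big(R'\,\mathbb E\Big\|\sum_i\epsilon_ix_ix_i^\top\Big\|+\mathbb E\Big|\sum_i\epsilon_ix_i\Big|\Big)=O\big(bR'\sqrt{d/n}\big).$$

The remainder equals $(u^\top x)^2-\min\{(u^\top x)^2,b\}$. By the same argument, its expected uniform deviation is $O(b\sqrt{d/n})$, and its mean is $O(1/n)$. Since it is nonnegative and $|\ell'|\le2$, it contributes $O(b\sqrt{d/n})$. Markov's inequality finishes the proof. ∎

### 5.2 Proof of Theorem 3.1 and Theorem 3.2

For a matching loss, up to a constant,
$$L(W)=\Psi(M)-\langle S,M\rangle,\qquad \Psi(M)=\mathbb E\,\psi(x^\top Mx)+\lambda\operatorname{tr}M,\qquad S=\mathbb E[yxx^\top].$$
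Here $\|\nabla\Psi\|\le2$ and $\|S\|\le1$. Write $s_j=\lambda_j(S)$ and $m=\min\{k,d\}$.

Call $W$ *$(\beta,H)$-spread* if, for every $j\le m$, there is a $j$-dimensional subspace of vectors $b\in\mathbb R^k$ on which $z=W^\top b$ satisfies
$$|z|\ge e^{-H}|b|,\qquad z^\top Sz\ge(s_j-\beta)|z|^2 .$$
Both theorems follow from a deterministic statement.

**Proposition 5.1.** Suppose $\|\hat G(M)-G(M)\|\le\delta$ whenever $M\succeq0$ and $\operatorname{tr}M\le R$. Let $W_0$ be $(\beta,H)$-spread with $\|W_0\|_F\le1$. Put $T=\eta N$. If $\eta\le\delta\le1/(20R)$ and $\delta^2TR\le1$, then
$$L(W_N)-\min L=O(R)\Big(\beta+\delta+\delta^2T+\frac{H+\log R}{T}\Big).$$

*Proof.* **Step 1: approximate descent.** Suppose $\operatorname{tr}M_t\le R$, and put $a=\|W_t\hat G(M_t)\|_F$. The increment $\Delta=M_{t+1}-M_t$ satisfies $\|\Delta\|_*\le3\eta\sqrt R\,a$ and
$$\langle G(M_t),\Delta\rangle\le-2\eta a^2+2\eta\delta\sqrt R\,a+3\eta^2a^2 .$$
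The second-order error is at most $\frac12\mathbb E(x^\top\Delta x)^2\le\frac32\|\Delta\|_*^2$. Hence
$$L(W_{t+1})-L(W_t)\le-\eta a^2+2\eta\delta\sqrt R\,a\le\eta\delta^2R.\tag{2}$$
Since $L(W_0)\le\lambda R-1$, induction gives $\operatorname{tr}M_t\le R$ for all $t\le N$.

Also, $\operatorname{tr}\Delta=-2\eta\langle G(M_t),M_t\rangle+O(\eta\delta R)$. Summing gives
$$\frac1N\sum_{t<N}\langle G(M_t),M_t\rangle\le\frac1{2T}+O(\delta R).\tag{3}$$

**Step 2: left and right factors.** The function $\Psi$ is convex and rotation invariant. So $\nabla\Psi(M_t)$ is diagonal in any eigenbasis of $M_t$, and its eigenvalues $g_1(t)\ge\dots\ge g_d(t)$ are ordered like those of $M_t$.

Let $\Lambda_t$ be the symmetric $k\times k$ matrix with eigenvalue $g_i(t)$ on the $i$-th left singular vector of $W_t$, for $i\le m$, and $g_m(t)$ on the remaining directions. Then $W_t\nabla\Psi(M_t)=\Lambda_tW_t$.

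Taking a matrix logarithm near the identity gives
$$I-\eta\hat G(M_t)=e^{-\eta\nabla\Psi(M_t)}e^{\eta(S+E_t)},\qquad\|E_t\|=O(\delta).$$
Therefore $W_{t+1}=e^{-\eta\Lambda_t}W_te^{\eta(S+E_t)}$. With $\Phi=e^{\eta(S+E_0)}\cdots e^{\eta(S+E_{N-1})}$, we obtain
$$W_0\Phi=e^{\eta\Lambda_0}\cdots e^{\eta\Lambda_{N-1}}W_N.\tag{4}$$

**Step 3: growth of the right factor.** We use the log-convexity argument from the theory of backward uniqueness (Agmon and Nirenberg, 1967). The vector $\Phi^\top z(0)$ is the time-$T$ solution of $\dot z=(S+E)^\top z$, with $E$ piecewise constant. Put $u=z/|z|$ and $q=u^\top Su$. Then
$$\dot q=2|(S-q)u|^2+2\langle(S-q)u,E^\top u\rangle\ge-\tfrac12\|E\|^2,\qquad \tfrac{d}{dt}\log|z|\ge q-\|E\|.$$
Apply this on the subspaces in the definition of spread. For every $j\le m$,
$$\log\sigma_j(W_0\Phi)\ge-H+T\big(s_j-\beta-O(\delta+\delta^2T)\big).\tag{5}$$

**Step 4: regret.** The product of the $j$ largest singular values is submultiplicative (Horn, 1950). Applied to (4), this gives
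$$\sum_{i\le j}\log\sigma_i(W_0\Phi)\le\eta\sum_{t<N}\sum_{i\le j}g_i(t)+\tfrac j2\log R .$$
Combining with (5), for every $j\le m$,
$$\frac1N\sum_{t<N}\sum_{i\le j}\big(s_i-g_i(t)\big)\le j\,\Xi,\qquad \Xi=\beta+O(\delta+\delta^2T)+\frac{H+\log R}T.\tag{6}$$

Let $W^*$ minimize $L$, with Gram matrix $M^*$ and squared singular values $\mu_1\ge\dots\ge\mu_m$. Von Neumann's trace inequality gives $\langle S,M^*\rangle\le\sum_i\mu_is_i$. Rotating $M^*$ into the eigenbasis of $M_t$ preserves $\Psi$, so convexity gives
$$\Psi(M^*)\ge\Psi(M_t)+\sum_i\mu_ig_i(t)-\langle\nabla\Psi(M_t),M_t\rangle .$$
Hence
$$L(W_t)-L(W^*)\le\langle G(M_t),M_t\rangle+\sum_{i\le m}\mu_i\big(s_i-g_i(t)\big).$$
By (6) and summation by parts, the time average of the last sum is at most $\Xi\sum_i\mu_i\le\Xi R$. Now use (3) for the first term, and (2) to pass to the last iterate. ∎

In both theorems we take $\beta$ to be a small constant times $\varepsilon/R$. We set $T=(H+\log R)/\beta$, up to rounding, and $\eta=\delta=\sqrt{\beta/T}$. By Lemma 2.1, $n=\tilde O(dR^2/\delta^2)$ samples suffice.

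*Proof of Theorem 3.1.* For $z$ in the span of the top $j$ eigenvectors of $S$, take $b=W_0M_0^{-1}z$. This shows that $W_0$ is $(0,\log(1/\sigma))$-spread. Apply Proposition 5.1. ∎

*Proof of Theorem 3.2.* Put $B=I-\eta\hat G(0)$. This symmetric matrix is independent of $Z=W_0/\alpha$, and $-\hat G(0)$ is within $\delta$ of $S-(\psi'(0)+\lambda)I$. Work in an ordered eigenbasis of $B$. With probability at least $0.95$, all of the following hold:

- $\|Z\|_F=O(\sqrt{dk})$;
- $\frac1n\sum_i|x_i|^4=O(d^2)$;
- every leading square block of $Z$ has least singular value $\Omega(d^{-2})$.

The last item uses the standard bound $\mathbb P(\sigma_j\le t)=O(t\sqrt j)$ for a $j\times j$ Gaussian matrix.

Run $N_0$ steps, where $T_0=\eta N_0$ is a large constant times $\log(dk/\beta)/\beta$. Take $\alpha=e^{-20T_0}$. During this phase, $\|W_t\|_F\le e^{4T_0}\|W_0\|_F\le1$ and $\|\hat G(M_t)-\hat G(0)\|=O(d^2\|W_t\|^2)$. Telescoping gives
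$$\|W_{N_0}/\alpha-ZB^{N_0}\|\le e^{-20T_0}.$$

Let $b$ be a unit vector supported on the first $j$ coordinates. The first $j$ coordinates of $Z^\top b$ have norm $\Omega(d^{-2})$, so $|B^{N_0}Z^\top b|\ge e^{-6T_0}$. Relative to these coordinates, every direction with eigenvalue below $\lambda_j(B)-\eta\beta$ is damped by $e^{-\beta T_0/2}$. Thus the Rayleigh quotient of $S$ at $W_{N_0}^\top b$ is at least $s_j-2\beta-2\delta$.

So $W_{N_0}$ is $(4\beta,27T_0)$-spread. Apply Proposition 5.1 from there, with $T=\tilde O(\beta^{-2})$ and $\delta=\tilde\Theta(\beta^{3/2})$. ∎

### 5.3 Proof of Theorem 4.1

We first analyze a slow dynamical system. We then realize it by a convex quadratic, by weighted least squares, and finally by a Huber risk on Gaussian inputs. Throughout, $d$ is large, so $\varepsilon$ is small. Set
$$r=d-7,\quad\gamma=\varepsilon^{40},\quad\zeta=\varepsilon^{50},\quad\nu=\varepsilon^{200},\quad P=\varepsilon^{-1000},\quad\tau=P^2,\quad T_*=(8\varepsilon)^{-\lfloor(r-1)/3\rfloor}.$$
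Note that $T_*\ge2\varepsilon^{-d/4}$. All differential equations below are considered on an interval $[0,t_{\max}]$ with $t_{\max}\le T_*$.

Say that $M(t)\succ0$ is *driven by* a possibly nonsymmetric $\mathcal G(t)$ if $\dot M=-\mathcal G^\top M-M\mathcal G$. This holds for $W^\top W$ when $\dot W=-W\mathcal G$. We use two facts.

- **(F1)** For any scalar function $s$, the derivative of $\log\lambda_j(M)$ is within $2\|\mathcal G-sI\|$ of $-2s$ almost everywhere.
- **(F2)** The Schur complement $M_{11}-M_{12}M_{22}^{-1}M_{21}$ is driven by $\mathcal G_{11}-\mathcal G_{12}M_{22}^{-1}M_{21}$. This follows by differentiating $(M^{-1})_{11}$.

#### 5.3.1 A slow system

Let $\mathcal J=\{1,\dots,r\}$ and $\mathcal I=\{0,*\}\cup\mathcal J$. For matrices indexed by $\mathcal I$, define
$$A(v)=\operatorname{diag}(0,\varepsilon/2,v-1,\dots,v-r)+\gamma\sum_{j\in\mathcal J}\big((e_0+e_*)e_j^\top+e_j(e_0+e_*)^\top\big)$$
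and $D(X)=X_{00}e_0e_0^\top+X_{**}e_*e_*^\top$.

**Lemma 5.2.** Let $X$ be driven by $X-A(v)-D(X)-E$ with $\|E\|\le\varepsilon^{80}$, and suppose
$$\Big|2\nu^{-2}\dot v-\Big(\sum_{j\in\mathcal J}X_{jj}-\frac{v(v-1)}2+\varepsilon\Big)\Big|\le\varepsilon^2.\tag{7}$$
Assume $-\varepsilon\le v(0)\le1+3\varepsilon$ and $e^{-(1+\zeta)H}I\preceq X(0)\preceq e^{-H}I$ for some $H\ge P$. Then $\|X\|\le r+1$ and $|v|\le r+1$ throughout.

*Proof.* Work on the maximal interval where $\|X\|,|v|\le1/\varepsilon$ and $\|D(X)\|\le\varepsilon^{71}$. There $|\dot v|\le\varepsilon^{390}$. We will improve all three bounds.

**Spectrum.** Let $a_j=\lambda_j(A(v))$, which is nondecreasing in $v$. The off-diagonal part of $A$ has norm at most $\varepsilon^{39}$. So $a_j$ is within $\varepsilon^{39}$ of the $j$-th largest diagonal entry.

At most one pair of diagonal entries lies within $\varepsilon/8$ of each other. Such a pair is coupled by $\gamma$, so its $2\times2$ block has gap at least $2\gamma$. Coupling two blocks whose spectra are $g$ apart by a matrix of norm $e$ moves each eigenvalue by at most $e^2/g$ (Mathias, 1998). Here that is $O(\varepsilon^{77})$. Hence $a_j-a_{j+1}\ge\gamma$ for all $j$ and $v$.

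**Comparison with scalar equations.** Pass to the moving eigenbasis of $A(v)$, which rotates at speed at most $\sqrt d\,|\dot v|/\gamma$. In this basis,
$$\dot X=B^\top X+XB-2X^2,\qquad\|B-\operatorname{diag}(a_j)\|\le\varepsilon^{70}.$$
We use a standard invariant cone argument. Let $\dot z=-Bz$, starting in the span of the coordinates $j,j+1,\dots$. Let $\theta$ be the ratio of the norm of the first $j-1$ coordinates to that of the others. For $j\ge2$,
$$\dot\theta\le-(a_{j-1}-a_j)\theta+\varepsilon^{70}(1+\theta)^2 .$$
The gap changes at speed at most $2\varepsilon^{390}$, so
$$\theta\le3\varepsilon^{70}/(a_{j-1}-a_j)\le3\varepsilon^{30}.\tag{8}$$
Therefore $z^\top Bz\le(a_j+\zeta)|z|^2$, which also holds for $j=1$. Moreover, $\frac d{dt}z^\top Xz=-2|Xz|^2$. On the subspace $\mathcal K_j(t)$ of these solutions we get $z^\top Xz\le\overline m_j|z|^2$, where
$$\dot{\overline m}_j=2\overline m_j(a_j+\zeta-\overline m_j),\qquad\overline m_j(0)=e^{-H}.$$

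Similarly, solutions of $\dot z=B^\top z$ that start in the first $j$ coordinates satisfy $z^\top Bz\ge(a_j-\zeta)|z|^2$ and $\frac d{dt}z^\top X^{-1}z=2|z|^2$. They obey $z^\top X^{-1}z\le|z|^2/\underline m_j$, where
$$\dot{\underline m}_j=2\underline m_j(a_j-\zeta-\underline m_j),\qquad\underline m_j(0)=e^{-(1+\zeta)H}.$$
By the min-max principle, $\underline m_j\le\lambda_j(X)\le\overline m_j$.

Let $T_j$ be the first time at which $2\int_0^t(a_j+\zeta)=(1-\zeta)H$, or $\infty$ if there is none. These times increase with $j$. Before $T_j$ we have $\overline m_j\le e^{-\zeta H}$. We will use the identity
$$\sum_{i=1}^{j-1}(v-i)-\frac{v(v-1)}2=\frac{(v-j+1)(j-v)}2.\tag{9}$$

**Claim 1: for $j\le r$, we have $-\varepsilon\le v\le j+3\varepsilon$ until $T_j$.** At $v=-\varepsilon$, (7) gives $\dot v>0$. As long as $v\le j+3\varepsilon$, we have $\overline m_i\le j+3\varepsilon-i+\varepsilon^{38}$ for $i<j$. At $v=j+3\varepsilon$, equations (7) and (9) then give $\dot v<0$. This proves the claim.

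It follows that $a_j+\zeta\le4\varepsilon$ until $T_j$, so $T_j\ge H$. For $j\ge4$, until $T_{j-3}$ the $j$-th largest diagonal entry is at most $-1+3\varepsilon$, so $a_j+\zeta\le-1/2$. The integral defining $T_j$ is positive, and hence
$$T_j\ge T_{j-3}/(8\varepsilon).$$
Thus $T_r>T_*$. Claim 1 now gives $|v|\le r+1$ and $\|X\|\le\overline m_1\le r+1$.

**Claim 2: for $j<r$, we have $v\ge j+\varepsilon$ from time $T_j$ on.** We use induction on $j$. Suppose $T_j<\infty$ and fix $i<j$. Put $t_1=(1-2\zeta)T_j$ and $J(t)=2\int_0^t(a_i-\zeta)$. Since $a_i\ge a_j+\gamma$ and $|\dot J|\le5/\varepsilon$,
$$J(t_1)\ge(1-\zeta)H+(2\gamma-4\zeta-10\zeta/\varepsilon)T_j\ge(1+\zeta)H .$$
In particular, $T_i\le t_1$. Before $T_i$ we have $J\le(1-\zeta)H$. After $T_i$, the induction hypothesis gives $a_i-2\zeta\ge\varepsilon/2$, so $J$ increases. Therefore
$$\frac1{\underline m_i(t_1)}=e^{(1+\zeta)H-J(t_1)}+2\int_0^{t_1}e^{J(t)-J(t_1)}\,dt\le3T_j .$$

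From $t_1$ on, $\log\underline m_i$ grows at rate at least $2\zeta$ whenever $\underline m_i\le a_i-2\zeta$. So $\underline m_i$ reaches $a_i-2\zeta$ within time $\zeta^{-1}\log(9T_j/\varepsilon)\le\zeta T_j$. It stays above that level because $|\dot a_i|\le\varepsilon^{390}$.

Consequently, for $t\ge(1-\zeta)T_j$,
$$\sum_{i\in\mathcal J}X_{ii}\ge\sum_{i=1}^{j-1}(v-i)-\varepsilon^{37},\qquad v\ge j-1-\varepsilon .$$
Both statements also hold for $j=1$. By (7) and (9), $\dot v\ge\varepsilon\nu^2/6$ whenever $v\le j+\varepsilon$. Since $\zeta T_j\ge12/(\varepsilon\nu^2)$, the claim follows.

**The bound on $D(X)$.** Before $T_1$, we have $\|X\|\le e^{-\zeta H}$. For $T_j\le t<T_{j+1}$, Claim 2 shows that $a_j$ exceeds both $a_{j+1}$ and $\varepsilon/2$ by at least $\varepsilon/3$. So $e_0$ and $e_*$ have projections of norm at most $3\varepsilon^{38}$ on the top $j$ eigenvectors of $A(v)$.

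By (8), each of them is within $4\varepsilon^{38}$ of a vector in $\mathcal K_{j+1}(t)$. Hence
$$\|D(X)\|\le8e^{-\zeta H}+32\varepsilon^{75}<\varepsilon^{71}/2 .$$
All three bounds have been improved. ∎

#### 5.3.2 A convex quadratic

Add one more index $a$. For a law $\mu_g$ of a vector $u$ indexed by $\mathcal I\cup\{a\}$, let $\operatorname{Var}_g(M)$ be the variance of $u^\top Mu$. Put
$$\kappa=\frac1r,\qquad\alpha_2=\sqrt{1+\kappa\nu^2/6},\qquad\alpha_1=\frac{\kappa\nu}{2(1+\alpha_2)\zeta^2\tau^2}.$$
The table defines three laws with weights $w_g$. Two rows mean an equal mixture, and all signs are independent and uniform. The coordinates in $\mathcal J$ stay almost standard Gaussian, which will let us return to Gaussian inputs.

| $g$ | $w_g$ | $(u_a,u_0,u_*)$ | $u_{\mathcal J}$ |
|---|---|---|---|
| 1 | $1/4$ | $(0,\pm1,\pm1)$ | $N(0,I)$ |
| 2 | $2\zeta^2r^2$ | $(\alpha_1,\alpha_2,0)$ | $N(0,I)$ |
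| | | $(\alpha_1,-1,0)$ | $N(0,(1+\kappa)I)$ |
| 3 | $2P^2r^2/\tau^3$ | $(\sqrt{\kappa/(P\tau)},0,\pm1)$ | $N(0,I)$ |
| | | $(0,\pm\sqrt\kappa,\pm\sqrt{1+\kappa})$ | $N(0,(1+\kappa)I)$ |

Define the linear statistics
$$\xi_1=\frac{\nu M_{0a}}{\tau^2},\quad\xi_2=\nu^2M_{00},\quad\xi_3=\frac{\xi_2}6-\operatorname{tr}M_{\mathcal{JJ}},\quad b=\frac{M_{aa}}{\tau^4},\quad\xi_4=b-\frac{P}{\tau^3}\operatorname{tr}M_{\mathcal{II}}.$$
By the law of total variance,
$$\sum_{g\le3}w_g\operatorname{Var}_g(M)=\frac{\|M_{\mathcal{II}}\|_F^2-M_{00}^2-M_{**}^2}2+\frac{(\xi_1/\zeta+\zeta\xi_3)^2}2+\frac{\tau^3\xi_4^2}2+\frac{4Pr}{\tau^4}\sum_{i\in\mathcal I\setminus\{0\}}M_{ia}^2+\operatorname{Rem}.$$
Here $\operatorname{Rem}$ is a quadratic form of norm $O(\varepsilon^{98})$. Its variables are $M_{\mathcal Ja}/\tau^2$ and the entries of $M_{\mathcal{II}}$ other than $M_{00}$ and $M_{**}$.

Let $F_0$ be this sum plus the linear term
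$$\langle S_0,M\rangle=-\langle A(0),M_{\mathcal{II}}\rangle-\varepsilon\xi_1-\Big(\frac14+\frac1{2\zeta^2}\Big)\xi_2-\tau^3\xi_4 .$$

**Lemma 5.3.** Let $M$ be driven by $\nabla F_0(M)+E$ with $\|E\|\le\tau^{-10}$. If the eigenvalues of $M(0)$ lie in $[\varepsilon^{1003},\varepsilon^{999}]$, then $\|M\|\le2\tau^4$ throughout.

*Proof.* Put
$$\rho=\sqrt{M_{aa}},\quad p=M_{\mathcal Ia}/\rho,\quad X=M_{\mathcal{II}}-pp^\top,\quad v=\nu p_0,\quad s=P(1-\xi_4).$$
Then $\xi_1=v\sqrt b$ and $\xi_2=v^2+\nu^2X_{00}$. It suffices to show that the solution stays in the region
$$\|X\|,|v|\le1/\varepsilon,\qquad|p_i|\le\varepsilon^{490}\ \ (i\ne0),\qquad\varepsilon^{503}\le\rho\le\tau^2+2 .$$
In this region, $\mathcal G=\nabla F_0(M)$ satisfies
$$\begin{aligned}
\mathcal G_{\mathcal{II}}&=X-D(X)-A(\xi_1)+sI+O(\varepsilon^{90}),&\mathcal G_{aa}&=-s/(P\tau),\\
\mathcal G_{00}&=s+\nu^2\Big(\frac{\xi_1+\zeta^2\xi_3}6-\frac14-\frac1{2\zeta^2}\Big),&\mathcal G_{0a}&=\frac\nu{2\tau^2}\Big(\frac{\xi_1}{\zeta^2}+\xi_3-\varepsilon\Big),
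\end{aligned}$$
and $\mathcal G_{ia}=4Pr\tau^{-4}M_{ia}+O(\tau^{-2})$ for $i\in\mathcal I\setminus\{0\}$. In particular, $|\mathcal G_{\mathcal Ia}|\le P\tau^{-2}$.

Up to errors $O(\tau^{-6})$ caused by $E$,
$$\dot\rho=-\mathcal G_{aa}\rho-\mathcal G_{a\mathcal I}p,\qquad\dot p=-\mathcal G_{\mathcal{II}}p-\rho\,\mathcal G_{\mathcal Ia}-X\mathcal G_{\mathcal Ia}/\rho .$$
Substitution gives
$$\dot\rho=\rho(1-b)/\tau+O(\varepsilon^{550}/\tau),\tag{10}$$
$$\dot p_i=-(s+4Prb)p_i+O(\varepsilon^{-203})\qquad(i\ne0),\tag{11}$$
$$\dot v=-sv+\frac{\nu^2}2\Big(\sum_{j\in\mathcal J}X_{jj}-\frac{v(v-1)}2+\varepsilon+O(\varepsilon^{80})\Big)+O\big(\varepsilon^{290}|1-b|\big).\tag{12}$$
By (F2), $X$ is driven by $X-D(X)-A(v\sqrt b)+sI+O(\varepsilon^{90})$.

Since $s\ge P(1-b)$, the damping in (11) is at least $P$. This preserves the bound on $p_i$.

By (10), $\dot\rho\ge\min\{\rho,\tau^2-\rho\}/(4\tau)$ while $\rho\le\tau^2-1$. So $\rho$ enters $[\tau^2-1,\tau^2+1]$ before time $t_0=\tau/\varepsilon$ and stays there. Also, $\rho\le1$ until time $\tau$. Therefore:

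- $s\ge P/2$ on $[0,\tau]$;
- $s\ge-1/\tau$ at all times;
- $|s|$ and $|1-b|$ are at most $1/\tau$ after $t_0$.

By (F1), each $\log\lambda_j(X)$ has derivative $-2s+O(1/\varepsilon)$. Hence $\|X\|\le\varepsilon^{999}$ on $[0,t_0]$. At $t_0$, all log-eigenvalues equal $-2\int_0^{t_0}s+O(\tau/\varepsilon^2)$. Thus $X(t_0)$ meets the initial condition of Lemma 5.2, with $H\ge P\tau/2$.

On $[0,t_0]$, the middle term of (12) points inward at both ends of $[-\varepsilon,1+3\varepsilon]$, with size at least $\varepsilon\nu^2/6$. If $b\le1$, the term $-sv$ also points inward and dominates the last term. If $b>1$, both are $O(1/\tau)$. So $v$ stays in this interval.

After $t_0$, all hypotheses of Lemma 5.2 hold. That lemma keeps $X$ and $v$ inside the region. ∎

#### 5.3.3 Weighted least squares with a teacher

We first produce the linear term from a teacher. Let $V=e_*e_*^\top+P\tau\,e_ae_a^\top$. The quantity $u^\top Vu$ is constant under each of $\mu_1,\mu_2,\mu_3$. Moreover, $\langle S_0,V\rangle=-\varepsilon/2$ and $\|S_0\|\le2P$.

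Put $\Sigma_\pm=I\mp S_0/(2\tau)$. For each sign, let $\Sigma$ be the block of $\Sigma_\pm$ on $(a,0,*)$, and let the orthogonal matrix $O$ diagonalize $\Sigma^{1/2}V\Sigma^{1/2}$. Draw these three coordinates as $\Sigma^{1/2}O$ times a vector of random signs. Draw $u_{\mathcal J}$ from the conditional law of $N(0,\Sigma_\pm)$ given them. Then $\mathbb E\,uu^\top=\Sigma_\pm$, and $u^\top Vu=\langle V,\Sigma_\pm\rangle$ always.

Let $\mu_4$ be the equal mixture of these two laws. Under $\mu_4$,
$$\operatorname{Cov}(u^\top Vu,u^\top Mu)=-\frac{\varepsilon\langle S_0,M\rangle}{8\tau^2}.$$
With $w_4=4\tau^2/(\varepsilon\Theta)$, we therefore have
$$F_1(M):=\sum_{g\le4}w_g\operatorname{Var}_g(M-\Theta V)=F_0(M)+\frac{\varepsilon\Theta}4+w_4\operatorname{Var}_4(M).$$

Now mix $N(0,I)$ into each $\mu_g$ with probability $\Theta^{-10}$, and keep the name $F_1$ for the resulting sum. The second moment matrices then satisfy $\Theta^{-10}I\preceq\Sigma_g\preceq3I$. If $\Theta$ is a large enough fixed power of $\tau$,
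$$\|\nabla F_1-\nabla F_0\|\le\tau^{-11}\quad\text{and}\quad F_1\ge2\qquad\text{whenever }\|M\|\le4\tau^4.\tag{13}$$

To turn variances into squares, add four coordinates $e_g$, one for each law. Their neurons will absorb the four means. The dimension is now $r+7=d$. Put $h=\sqrt{\log(1/\varepsilon)}$, and let $K$ be a large fixed power of $\Theta$.

Let $\pi$ be the sum of five measures. For $g\le4$, take $w_g$ times the law of $(u,\pm he_g)$ with $u\sim\mu_g$. The fifth is $K^{-3}/4$ times the law of $(u,\pm1,\pm1,\pm1,\pm1)$ with $u\sim N(0,I)$. Define
$$M^\circ=\Theta V\oplus K^2I_4,\qquad F(M)=\int\big(x^\top(M-M^\circ)x\big)^2\,d\pi(x).$$
The matrix $M^\circ$ is positive semidefinite and has rank six.

**Lemma 5.4.** Let $k\ge d$ and $\dot W=-W(\nabla F(W^\top W)+E)$ with $\|E\|\le K^{-10}$. If the singular values of $W(0)$ lie in $[\varepsilon^{501},\varepsilon^{500}]$, then $\|W\|\le5K$ and $F(W^\top W)\ge2$ throughout.

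*Proof.* In this proof, $\Pi$ denotes a fixed power of $\Theta$ whose exponent does not depend on $K$. It may change from line to line.

Let $U$ hold the first $r+3$ columns of $W$. Write the other columns as $\rho_gz_g$ with $|z_g|=1$. Put
$$Z=[z_g],\qquad\Gamma=Z^\top Z,\qquad Y=U^\top Z=[Y_g].$$
Work in the region $\|U\|^2\le4\tau^4$, $\varepsilon^{502}\le\rho_g\le2K$, $\Gamma\succeq\varepsilon^3I$. Initially $\Gamma\succeq\varepsilon^2I$. Define
$$\chi_g=\langle\Sigma_g,U^\top U-\Theta V\rangle+h^2(\rho_g^2-K^2),\qquad Q_g=4w_gh^2\Sigma_g+K^{-3}I .$$

The $g$-th measure contributes to $F$ its variance term, plus $w_g\chi_g^2+4w_gh^2M_{gU}\Sigma_gM_{Ug}$. Hence $F\ge F_1(U^\top U)$, and $\mathcal G=\nabla F$ has the blocks
$$\begin{aligned}
\mathcal G_{UU}&=\nabla F_1(U^\top U)+2\sum_gw_g\chi_g\Sigma_g+O(\Pi/K),&\mathcal G_{Ug}&=\rho_gQ_gY_g,\\
\mathcal G_{gg}&=2w_gh^2\chi_g+O(\Pi/K),&\mathcal G_{gg'}&=K^{-3}\rho_g\rho_{g'}\Gamma_{gg'}\quad(g\ne g').
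\end{aligned}$$
It follows that
$$\tfrac d{dt}\log\rho_g=-2w_gh^2\chi_g+O\big(\Pi\|Y\|^2+\Pi/K\big),\tag{14}$$
$$\dot z_g=-(I-z_gz_g^\top)\Big(UQ_gY_g+K^{-3}\sum_{g'\ne g}\rho_{g'}^2\Gamma_{gg'}z_{g'}\Big)+O(K^{-8}),\tag{15}$$
$$\dot U=-U\mathcal G_{UU}-\sum_g\rho_g^2z_gY_g^\top Q_g+O(K^{-8}).\tag{16}$$

*The new variables settle by time $3/K$.* By (14), $\frac d{dt}\log\rho_g=2w_gh^4(K^2-\rho_g^2)+O(\Pi)$. So $\rho_g$ increases until $|\rho_g^2-K^2|\le\Pi$. This happens before time $1/K$ and then persists.

From time $1/K$ on,
$$\dot Y=-K^2[Q_gY_g]\,\Gamma+O\big(\Pi\|Y\|+\Pi K^{-8}\big).$$
The quantity $\sum_gY_g^\top Q_gY_g$ therefore decays at rate at least $K^2/\Pi$, down to the level set by the last error. Hence $\|Y\|\le K^{-5}$ after time $2/K$.

From then on, $\dot U=O(\Pi)$ and $\dot\chi_g=-4w_gh^4\rho_g^2\chi_g+O(\Pi K)$. So $|\chi_g|\le\Pi/K$ after time $3/K$.

*Little else happens before time $3/K$.* Since $\chi_g\le\Pi$, integrating (14) gives
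$$\int_0^{3/K}2w_g|\chi_g|\,dt\le h^{-2}\log(2K/\varepsilon^{501})+\Pi/K=O(1).$$
Thus $\int_0^{3/K}\|\mathcal G_{UU}\|\,dt=O(1)$. The sum in (16) can only decrease $\|U\|_F$, so $U$ stays small. By (15), $\Gamma$ moves by $O(\Pi/K)$.

By (F2), the Schur complement $\widetilde M=U^\top U-Y\Gamma^{-1}Y^\top$ is driven by $\mathcal G_{UU}+O(\Pi\|Y\|^2+\Pi/K)$. By (F1), its eigenvalues at time $3/K$ lie in $[\varepsilon^{1003},\varepsilon^{999}]$.

*After time $3/K$.* By (13), $\widetilde M$ is driven by $\nabla F_0(\widetilde M)$ up to an error of norm at most $\tau^{-10}$. Lemma 5.3 gives $\|U\|^2\le3\tau^4$.

By (15), the least eigenvalue $\mu$ of $\Gamma$ satisfies $\dot\mu\ge2\mu(1-\mu)/K-\Pi K^{-3}$. It cannot fall to $\varepsilon^3$. So the solution stays in the region, and (13) gives $F\ge2$. ∎

#### 5.3.4 Gaussian inputs and discrete time

**A bounded density.** Add independent $N(0,K^{-200})$ noise to the seven coordinates of $\pi$ outside $\mathcal J$. For $\|M\|\le100K^2$, this changes $F$ and $\nabla F$ by at most $K^{-20}$.

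The new measure is a positive combination of $O(1)$ Gaussians $N(m,\Sigma)$. Put $c=1+2/r$. The density ratio of such a Gaussian to $N(0,cI)$ is at most
$$\det(\Sigma/c)^{-1/2}\exp\big(\tfrac12m^\top(cI-\Sigma)^{-1}m\big).$$
In each component, the block $\mathcal J$ has $\|\Sigma-I\|\le1/r$ and $|m|\le1/r$, so it contributes a constant factor. The other seven coordinates contribute at most $O(K^{700})e^{O(h^2)}$.

Let $\tilde\pi$ be the image of the new measure under $x\mapsto x/\sqrt c$. We have shown that, for some $D=\varepsilon^{-O(1)}$, the measure $\tilde\pi/D$ has a density $q(x)\in[0,1]$ with respect to $N(0,I)$.

**The labels.** Let the teacher $W^\circ$ have Gram matrix $\varepsilon^{-1000}M^\circ$. Let $\bar y$ be a large fixed power of $1/\varepsilon$. Given $x$, the noise is uniform on $[-\bar y,\bar y]$ with probability $q(x)$. Otherwise it is $\pm2\bar y$ with a random sign.

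Put $z=f(x,W)-f(x,W^\circ)$. For $|z|\le\bar y-2$,
$$\mathbb E[\phi'(z-\text{noise})\mid x]=q(x)\,\frac{\phi(z+\bar y)-\phi(z-\bar y)}{2\bar y}=\frac{q(x)\,z}{\bar y}.$$

Set $\overline W=\varepsilon^{500}W$, $\overline M=\overline W^\top\overline W$ and $\vartheta=\varepsilon^{-1000}/(2c^2D\bar y)\le1$. For $\|\overline W\|\le10K$, the event $|z|>\bar y-2$ forces $|x|^2>\varepsilon^{-3}$, so its contribution is exponentially small. Hence
$$\|G(M)-\lambda I-\vartheta\nabla F(\overline M)\|\le2\vartheta K^{-20}.\tag{17}$$
Likewise, the unregularized excess risk is at least $\vartheta/2$ whenever $F(\overline M)\ge1$.

**The iterates.** All parameters chosen so far lie between fixed powers of $\varepsilon$ and $1/\varepsilon$. If $C$ is large enough, (17) and Lemma 2.1 give
$$\|\hat G(M)-\vartheta\nabla F(\overline M)\|\le\vartheta K^{-15}\qquad\text{whenever }\|\overline W\|\le10K .$$

Split the iterations into blocks of length $N_1$, a large fixed power of $1/\varepsilon$. For SGD, stop the process when $\|\overline W\|>10K$. With probability at least $0.99$, every sample drawn in the first $2\varepsilon^{-d/4}$ steps has $|x|^2\le\varepsilon^{-3}$, and truncating at this level changes $\hat G$ by an exponentially small amount.

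Apply Azuma's inequality to each matrix entry and take a union bound over the blocks. With probability at least $0.99$, the SGD noise averaged over every block has norm at most $\vartheta K^{-15}$.

Choose $C$ after $N_1$. For either algorithm, a block that starts with $\|\overline W\|\le5K$ then multiplies $\overline W$ on the right by
$$I-N_1\eta\vartheta\big(\nabla F(\overline M)+E\big),\qquad\|E\|\le K^{-12}.$$
Interpolate linearly over a time interval of length $N_1\eta\vartheta$. The resulting path solves the equation of Lemma 5.4. The singular values of $\overline W_0$ lie in $[\varepsilon^{501},\varepsilon^{500}]$.

By induction over the blocks, Lemma 5.4 applies for $\varepsilon^{-d/4}$ steps. Each iterate is negligibly far from the start of its block, so $F(\overline M_t)\ge1$. Therefore
$$L(W_t)-L(W^\circ)\ge\vartheta/2-\lambda\|W^\circ\|_F^2\ge\varepsilon^C .$$
This proves Theorem 4.1. ∎

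## 6 Conclusion and Future Works

For quadratic networks on Gaussian inputs, plain gradient descent is an efficient learner under matching losses, whatever the labels. Under Huber losses it can need exponential time, although the landscape is benign and the minimizer generalizes.

Several cases remain open. Hinge losses belong to neither class. Theorem 3.2 needs a very small initialization, and we do not know whether narrow networks reach the $\sqrt{d/n}$ rate from a standard one. Theorem 4.1 uses input-dependent noise, small steps and exact arithmetic. It does not cover injected additive noise or coordinatewise methods such as Adam.

## References

- S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.
- P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.
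- G. Ben Arous, M. Erdogdu, N. M. Vural and D. Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. 2025.
- R. Berthier and L. Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.
- Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NIPS*, 2017.
- S. Du and J. Lee. On the power of over-parametrization in neural networks with quadratic activation. *ICML*, 2018.
- V. Erba, E. Troiani, L. Zdeborová and F. Krzakala. The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. arXiv:2505.17958, 2025.
- Z. Furman, S. Wäldchen, Y. Bei and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.
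- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. *NIPS*, 2017.
- A. Horn. On the singular values of a product of completely continuous operators. *PNAS*, 1950.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. *COLT*, 2018.
- Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*, 2021.
- S. Martin, F. Bach and G. Biroli. On the impact of overparameterization on the training of a shallow neural network in high dimensions. *AISTATS*, 2024.
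- S. Martin, G. Biroli and F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
- R. Mathias. Quadratic residual bounds for the Hermitian eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 1998.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- A. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636, 2025.
- M. Soltanolkotabi, A. Javanmard and J. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. *IEEE Trans. Inf. Theory*, 2019.
- D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- N. Xiong, L. Ding and S. Du. How over-parameterization slows down gradient descent in matrix sensing. *ICLR*, 2024.
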